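\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\aff}{\mathrm{aff}\,}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\renewenvironment{proof}[1][]{\noindent {\bf Proof #1:\;}}{\hfill $\Box$\medskip}

\title{On the domains where Bregman--Fej\'er sequences converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h$ be a Legendre function which is continuous on its compact domain $C\subset\RR^n$. Bregman's conditions for sequential convergence are known to force $C$ to be a polytope. We replace them by necessary and sufficient conditions. A profile of a face of $C$ is a limit shape of the thin caps cut by hyperplanes through that face. We prove that all weak Bregman--Fej\'er sequences converge if and only if $h$ is strictly convex on $C$ and each face has at most one profile. For $h$ strictly convex on $C$, a weaker condition on $C$ alone characterizes convergence for successive Bregman projections and for the proximal method applied to coherent operators. This condition is sufficient for convergence of the usual Bregman algorithms of convex minimization, and necessary for proximal minimization when $n\leq 3$. For semialgebraic $C$, it means that each face has finitely many profiles, and it always holds when $n\leq 3$.
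\end{abstract}

\section{Introduction}

We fix a compact convex set $C\subset\RR^n$ with nonempty interior and work in the setting of Pauwels \cite{pauwels}. A \emph{kernel} is a convex function $h\colon C\to\RR$ with the following properties.
\begin{itemize}
\item It is continuous on $C$.
\item It is $C^1$ and strictly convex on $\inte C$.
\item $\|\nabla h(x)\|\to\infty$ as $x\in\inte C$ approaches $\mathrm{bd}\,C$.
\end{itemize}
A \emph{strictly convex kernel} is one which is strictly convex on the whole of $C$.\footnote{Every $C$ carries one, for instance $\|x\|^2+\sum_j2^{-j}g_j(x)$, where $g_j$ is smooth, convex and within $1/4$ of $\max\{0,1-4^j\dist(\cdot,\mathrm{bd}\,C)\}$ on $C$.} The map $\nabla h$ is a homeomorphism from $\inte C$ onto $\RR^n$ \cite[Theorem 26.5]{rockafellar}. For $x\in\inte C$ and $y\in C$, we write
\[
T_x(y)=h(x)+\ip{\nabla h(x)}{y-x},\qquad D_h(y,x)=h(y)-T_x(y).
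\]
If a closed convex set $H$ meets $\inte C$, then $D_h(\cdot,x)$ has a unique minimizer on $H\cap C$. It lies in $\inte C$ and is called the Bregman projection of $x$ on $H$. We will use the elementary relations
\begin{align}
D_h(y,x)-D_h(y,x')-D_h(x',x)&=\ip{\nabla h(x')-\nabla h(x)}{y-x'},\label{eq:three}\\
D_h(y,x)&\geq h(x)+h(y)-2h\left(\tfrac{x+y}{2}\right).\label{eq:mid}
\end{align}
For a strictly convex kernel, \eqref{eq:mid} and compactness show that $D_h(y_k,x_k)\to0$ implies $y_k-x_k\to0$.

\subsection{Fej\'erian sequences}

The first part of the next definition is that of \cite{pauwels}, stated for an arbitrary target set.

\begin{definition}
Let $S\subset C$ be nonempty, closed and convex. A sequence $(x_k)_{k\in\NN}$ in $\inte C$ is \emph{weak $D$-Fej\'er} for $S$ if its accumulation points belong to $S$ and $D_h(y,x_k)$ tends to a finite limit for each $y\in S$. It is \emph{regular} if $\min\{D_h(x_{k+1},x_k),D_h(x_k,x_{k+1})\}\to0$.
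\end{definition}

\subsection{Algorithmic examples}
\label{sec:algorithms}

For a strictly convex kernel, each of the following methods generates regular weak $D$-Fej\'er sequences. In the first three, $f\colon C\to\RR$ is convex and lower semicontinuous, $S=\arg\min_C f$, and the steps $\alpha_k$ are positive with $\sum_k\alpha_k=\infty$.

\paragraph{Proximal minimization:} the iteration is
\begin{equation}
x_{k+1}=\arg\min_{x\in C}\ \alpha_kf(x)+D_h(x,x_k).\label{eq:prox}
\end{equation}
The claim follows from the inequality $\alpha_k(f(x_{k+1})-f(y))+D_h(x_{k+1},x_k)\leq D_h(y,x_k)-D_h(y,x_{k+1})$, valid for all $y\in C$ \cite{chenteboulle}.

\paragraph{NoLips:} here $f$ is $C^1$, $h-\alpha f$ is convex and $\nabla h(x_{k+1})=\nabla h(x_k)-\alpha\nabla f(x_k)$. One has $\alpha(f(x_{k+1})-f(y))\leq D_h(y,x_k)-D_h(y,x_{k+1})$ for all $y\in C$ \cite{bbt}. Regularity follows by taking $y=x_k$.

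\paragraph{Mirror descent:} here $f$ is Lipschitz, $h$ is strongly convex, $\sum_k\alpha_k^2<\infty$ and $\nabla h(x_{k+1})\in\nabla h(x_k)-\alpha_k\partial f(x_k)$. The estimates of \cite{beckteboulle} show that $D_h(y,x_k)$ converges for $y\in S$ and that $\sum_k\alpha_k(f(x_k)-\min f)<\infty$. Since $\|x_{k+1}-x_k\|=O(\alpha_k)$, we get $f(x_k)\to\min f$ and regularity.

\paragraph{Successive projections:} $x_{k+1}$ is the Bregman projection of $x_k$ on a closed convex set $H_k\supset S$ which meets $\inte C$. By \eqref{eq:three},
\begin{equation}
D_h(y,x_{k+1})+D_h(x_{k+1},x_k)\leq D_h(y,x_k)\qquad\text{for all }y\in S.\label{eq:pyth}
\end{equation}
The sets must be chosen so that accumulation points lie in $S$. This is the case in Bregman's cyclic method \cite{bregman}, where $S$ is the intersection of $C$ and of finitely many sets used in turn.

\paragraph{Proximal method for coherent operators:} call a continuous map $v\colon C\to\RR^n$ \emph{coherent} for $S$ if $\ip{v(x)}{x-y}\geq0$ for all $x\in C$ and $y\in S$, with strict inequality when $x\notin S$. This is a form of variational stability \cite{mertikopoulos}. Consider sequences such that
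\begin{equation}
\nabla h(x_{k+1})+\alpha_kv(x_{k+1})=\nabla h(x_k),\qquad\alpha_k\geq1.\label{eq:proxop}
\end{equation}
By \eqref{eq:three}, they satisfy \eqref{eq:pyth} and $\ip{v(x_{k+1})}{x_{k+1}-y}\to0$ for $y\in S$. Their accumulation points are therefore in $S$.

\subsection{Sequential convergence analysis}

If $S$ meets $\inte C$, weak $D$-Fej\'er sequences converge by the arguments of \cite{bauschkeborwein,bbc}. When $S$ lies in the boundary, the classical analysis \cite{bregman,censorlent,chenteboulle,kiwiel,bbt} assumes, for all $y\in C$,
\begin{align}
D_h(y,x_k)\to0\quad&\Rightarrow\quad x_k\to y,\tag{A}\label{eq:A}\\
x_k\to y\quad&\Rightarrow\quad D_h(y,x_k)\to0.\tag{B}\label{eq:B}
\end{align}
Pauwels \cite{pauwels} proved that \eqref{eq:A} amounts to strict convexity on $C$ and that \eqref{eq:B} holds exactly when $C$ is a polytope. He concluded that other domains call for a different theory. His theorem limits a method of proof, and leaves open whether the sequences converge.

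Divergent trajectories were constructed by Bolte and Pauwels \cite[Section 5.7]{curiosities} and by Li and Wei \cite{liwei}. In both cases the domain is polyhedral, and the cause is a lack of strict convexity at the boundary. In the positive direction, Chen, Fan and So \cite{chenfanso} obtain convergence for a class of separable kernels and subanalytic objectives. We are not aware of a published criterion which decides the question on a general convex body.

\subsection{Caps and profiles}

Let $F$ be a nonempty face of $C$ and let $\Pi$ be the orthogonal projection on $\aff F$. A \emph{cap function} of $F$ is an affine function $\eta$ which vanishes on $F$ and satisfies $\max_C\eta=1$. Its cap, width and shadow are
\[
K(\eta)=\{z\in C:\eta(z)\geq0\},\qquad \tau(\eta)=\max_{z\in K(\eta)}\dist(z,F),
\]
\[
\Omega(\eta)=\{(\Pi z,\eta(z)):z\in K(\eta)\}\subset\aff F\times[0,1].
\]
The shadow is thus a projection of the cap, stretched to height one.

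\begin{definition}
A \emph{profile} of $F$ is a Hausdorff limit of shadows $\Omega(\eta_k)$, where the $\eta_k$ are cap functions of $F$ with $\tau(\eta_k)\to0$.
\end{definition}

By the Blaschke selection theorem, every sequence with $\tau(\eta_k)\to0$ has a subsequence which defines a profile. A profile is a compact convex subset of $F\times[0,1]$ containing $F\times\{0\}$. We identify it with its upper boundary, which is a concave upper semicontinuous function $\Delta\colon F\to[0,1]$ with maximum $1$. This function is positive on $\ri F$ and is determined by its values there. We introduce two conditions on $C$.
\begin{gather}
\text{Each face of $C$ has at most one profile.}\tag{U}\label{eq:U}\\
\begin{gathered}
\text{For each face and each continuous path $(\eta_t)_{t\geq0}$ of its cap functions}\\
\text{with $\tau(\eta_t)\to0$ as $t\to\infty$, the shadows $\Omega(\eta_t)$ converge.}
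\end{gathered}\tag{P}\label{eq:P}
\end{gather}
Condition \eqref{eq:U} implies \eqref{eq:P}. In a polytope, every cap contains a vertex outside $F$, so there is no profile at all.

\subsection{Main results}

\begin{theorem}
Let $h$ be a kernel on $C$. All weak $D$-Fej\'er sequences converge if and only if $h$ is strictly convex on $C$ and $C$ satisfies \eqref{eq:U}.
\label{th:fejer}
\end{theorem}

The regularity of the sequences produced by algorithms leads to the weaker condition \eqref{eq:P}.

\begin{theorem}
Let $h$ be a strictly convex kernel on $C$. The following are equivalent.
\begin{enumerate}
\item[(i)] $C$ satisfies \eqref{eq:P}.
\item[(ii)] All regular weak $D$-Fej\'er sequences converge.
\item[(iii)] For every nonempty closed convex $S\subset C$, every sequence of successive Bregman projections on half-spaces containing $S$, whose accumulation points lie in $S$, converges.
\item[(iv)] For every coherent operator, all sequences satisfying \eqref{eq:proxop} converge.
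\end{enumerate}
They imply convergence of all the methods of \Cref{sec:algorithms}, under the assumptions stated there. If $n\leq3$, they are also equivalent to:
\begin{enumerate}
\item[(v)] The iterates \eqref{eq:prox} converge for every convex Lipschitz $f$, every $x_0\in\inte C$ and all positive steps with $\sum_k\alpha_k=\infty$.
\end{enumerate}
\label{th:algo}
\end{theorem}

In particular, among strictly convex kernels, these properties depend on the domain only. If one of them fails for one kernel, then no other choice restores it.

\begin{theorem}
A semialgebraic $C$ satisfies \eqref{eq:P} if and only if each of its faces has finitely many profiles. This is always the case if $n\leq3$.
\label{th:semialg}
\end{theorem}

Condition \eqref{eq:U} holds for planar bodies, for products of polytopes and strictly convex bodies, and for truncated cones over strictly convex bodies. Condition \eqref{eq:P} fails for the group norm ball in $\RR^4$ and for the sets of real density matrices of order at least three (\Cref{sec:examples}). It also fails for the convex hull of a simple sequence of points in $\RR^3$ (\Cref{sec:intuition}). On that body, proximal minimization can diverge for every strictly convex kernel.

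\Cref{th:fejer} combines \Cref{pr:U1,pr:U2}. \Cref{th:algo} combines \Cref{sec:algorithms} with \Cref{pr:P1,pr:P2,pr:prox}. \Cref{th:semialg} is proved in \Cref{sec:extensions}. For $n\geq4$, we do not prove that (v) implies \eqref{eq:P}.

\section{Condition \eqref{eq:U}}

\subsection{Intuition: what a cap adds to a tangent plane}
\label{sec:intuition}

Suppose that $x_k$ approaches a face $F$. The tangent planes $T_{x_k}$ touch $h$ at $x_k$, but their restrictions to $F$ may stay uniformly below $h$. This is how \eqref{eq:B} fails. The missing height is gained by entering a thin cap, and in the limit it equals $s\Delta$ for a number $s>0$ and a profile $\Delta$. The Fej\'er property fixes the limit of $T_{x_k}$ on $S$. If $\Delta$ is known, then $s$ and the contact point are determined. Two different profiles leave room for two contact points.

Here are three examples in $\RR^3$, with coordinates $(t,u,w)$ and $F=[0,1]\times\{(0,0)\}$. Let $u_j=2^{-j^2}$, let $t_j\in\{0,1\}$ be the parity of $j$, and set
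\begin{align*}
C_1&=\conv\big(F\cup\{(1,u,u^2):0\leq u\leq1\}\big),\\
C_2&=\conv\big(C_1\cup\{(0,-u,u^2):0\leq u\leq1\}\big),\\
C_3&=\conv\big(F\cup\{(t_j,u_j,u_j^2):j\geq1\}\big).
\end{align*}
All three lie in $\{w\geq u^2\}$. The functions $\gamma^{\pm}_\lambda=\pm2u/\lambda-w/\lambda^2$ are therefore at most $1$, and their caps lie in $\{|u|\leq2\lambda,\ w\leq4\lambda^2\}$.

On $C_1$, the function $\gamma^+_\lambda$ equals $1$ at $(1,\lambda,\lambda^2)$ and is bounded by $t$. As $\lambda\to0$, it gives the profile $\Delta(t)=t$. On $C_2$, the functions $\gamma^+_\lambda$ and $\gamma^-_\lambda$ give the profiles $t$ and $1-t$. So \eqref{eq:U} fails, although \eqref{eq:P} holds by \Cref{th:semialg}.

On $C_3$, the normalized functions $\gamma^+_\lambda$ form a continuous path of cap functions. For $\lambda=u_j$, the value is $1$ at the $j$-th point and at most $2u_{j+1}/u_j=o(1)$ at all the others. Odd $j$ give the profile $t$ and even $j$ give $1-t$, so \eqref{eq:P} fails.

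\subsection{First implication}

\begin{proposition}
If $h$ is a strictly convex kernel and \eqref{eq:U} holds, then all weak $D$-Fej\'er sequences converge.
\label{pr:U1}
\end{proposition}

We need three lemmas. The first is an instance of the stability of maximizers under hypo-convergence \cite[Chapter 7]{rockwets}.

\begin{lemma}
Let $\eta_k$ be cap functions of $F$ with $\tau(\eta_k)\to0$ and $\Omega(\eta_k)\to\Delta$. Let $s_k\to s>0$, and let $g_k\to g$ uniformly, where these are continuous functions on $C$. Then
\[
\max_C\,(g_k+s_k\eta_k)\ \to\ \max_F\,(g+s\Delta).
\]
If $z_k\in C$ attains the left-hand maximum up to $o(1)$, then the accumulation points of $(z_k)$ lie in $F$ and attain the right-hand maximum.
\label{lem:limit}
\end{lemma}

\begin{proof}
For $p\in F$, there are $p_k\in K(\eta_k)$ with $(\Pi p_k,\eta_k(p_k))\to(p,\Delta(p))$. Since $\dist(p_k,F)\to0$, we have $p_k\to p$. Hence the lower limit of the left-hand side is at least the right-hand side.

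Now let $z_k\to z$ along a subsequence. By the bound just proved, $\eta_k(z_k)\geq-M$ for some $M>0$. Choose $w_k\in C$ with $\eta_k(w_k)=1$. We may assume that $w_k\to w\in F$. The points $(z_k+Mw_k)/(1+M)$ lie in $K(\eta_k)$, so $(z+Mw)/(1+M)\in F$. As $F$ is a face, $z\in F$. Moreover $\limsup\eta_k(z_k)\leq\Delta(z)$, because for each $k$ either $\eta_k(z_k)<0$ or $(\Pi z_k,\eta_k(z_k))\in\Omega(\eta_k)$. Both claims follow.
\end{proof}

The second lemma allows us to treat faces which are not exposed.

\begin{lemma}
For each face $F$ and each $j\geq1$, there is an affine function $a_j$ which vanishes on $F$, with $a_j\leq1/j$ on $C$ and $a_j\leq-j$ on $\{z\in C:\dist(z,F)\geq1/j\}$.
\label{lem:expose}
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the last set. If it is empty, take $a_j=0$. Otherwise $K$ is compact, and disjoint from $F$ since $F$ is a face. Let $R$ be the convex hull of $C\times\{0\}$ and $K\times\{j+1\}$, and let $\beta>0$. A point $(p,r)\in R$ with $r>0$ satisfies $p=(1-\lambda)z+\lambda z'$ with $z\in C$, $z'\in K$ and $\lambda>0$, so that $p\notin F$. We can therefore strictly separate $F\times\{\beta\}$ from $R-\{0\}\times[0,\infty)$. The separating hyperplane is not vertical, because $F\times\{0\}\subset R$. It is the graph of an affine function $A$ with $A\geq0$ on $C$, $A\geq j+1$ on $K$ and $A\leq\beta$ on $F$.

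By equivalence of norms on affine functions on $\aff F$, we have $|A\circ\Pi|\leq c\beta$ on $C$, where $c$ depends only on $F$ and $C$. Take $c\beta\leq1/j$ and $a_j=A\circ\Pi-A$.
\end{proof}

\begin{lemma}
Let $h$ be a strictly convex kernel and let $(x_k)$ be a weak $D$-Fej\'er sequence for $S$ which does not converge. Let $F$ be the smallest face containing $S$. There are $d_0>0$ and affine functions $\zeta_k$ vanishing on $F$ such that:
\begin{enumerate}
\item[(a)] $\zeta_k(x_l)\geq d_0-D_h(x_l,x_k)-o(1)$ for $|l-k|\leq1$, as $k\to\infty$;
\item[(b)] for large $k$, $\eta_k=\zeta_k/\max_C\zeta_k$ is a cap function, and $\tau(\eta_k)\to0$;
\item[(c)] the shadows $\Omega(\eta_k)$ do not converge.
\end{enumerate}
\label{lem:key}
\end{lemma}

\begin{proof}
Write $T_k=T_{x_k}$ and $L_k=T_k\circ\Pi$. Take $y_0\in\ri S\subset\ri F$. The functions $T_k$ are bounded above on $F$ by $\max h$, and $T_k(y_0)$ converges. Hence they are bounded on $F$, and $(L_k)$ is a bounded sequence of affine functions on $\RR^n$. On $S$, the functions $h-L_k=D_h(\cdot,x_k)$ converge uniformly to a continuous limit. This limit does not vanish at any $y\in S$, since otherwise \eqref{eq:mid} would give $x_k\to y$. Let $d_0>0$ be its minimum. Since $\dist(x_k,S)\to0$ and $h$ is uniformly continuous,
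\begin{equation}
h(x_l)-L_k(x_l)\geq d_0-o(1)\qquad\text{for }|l-k|\leq1.\label{eq:gap}
\end{equation}

Let $a_j$ be given by \Cref{lem:expose}. As $\dist(x_k,F)\to0$, we can choose $j(k)\to\infty$ so slowly that $a_{j(k)}(x_l)\to0$ for $|l-k|\leq1$. Set
\[
\zeta_k=T_k-L_k+a_{j(k)},\qquad s_k=\max_C\zeta_k.
\]
Then (a) follows from \eqref{eq:gap}, and $s_k\geq d_0/2$ for large $k$. There is a constant $M$ with $T_k-L_k\leq h-L_k\leq M$ on $C$. So $(s_k)$ is bounded, and $\tau(\eta_k)\leq1/j(k)$ as soon as $j(k)>M$. This proves (b).

Suppose that $\Omega(\eta_k)\to\Delta$. Let $x\neq x'$ be accumulation points of $(x_k)$. Along suitable subsequences, $(x_k,L_k,s_k)$ tends to $(x,L,s)$ and to $(x',L',s')$, and $L=L'$ on $S$. The function
\[
L_k+s_k\eta_k-h=a_{j(k)}-D_h(\cdot,x_k)
\]
is at most $o(1)$ on $C$ and equals $o(1)$ at $x_k$. By \Cref{lem:limit}, $L+s\Delta-h$ has maximum $0$ on $F$, attained at $x$. Likewise $L'+s'\Delta-h$ has maximum $0$, attained at $x'$. These functions are strictly concave, so their maximizers are unique. Therefore
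\[
s\Delta(x)=h(x)-L(x)=h(x)-L'(x)>s'\Delta(x),
\]
which gives $s>s'$. The same argument at $x'$ gives $s'>s$. This contradiction proves (c).
\end{proof}

\begin{proof}[of \Cref{pr:U1}]
For a sequence which does not converge, \Cref{lem:key} and the Blaschke selection theorem give two distinct profiles of $F$.
\end{proof}

\subsection{Reverse implication}
\label{sec:reverse}

\begin{proposition}
Let $h$ be a kernel for which all weak $D$-Fej\'er sequences converge. Then $h$ is strictly convex on $C$ and \eqref{eq:U} holds.
\label{pr:U2}
\end{proposition}

In the next two lemmas, $h$ is a strictly convex kernel and $F$ is a face. Let $L$ be an affine function with $L<h$ on $F$, let $\Delta$ be a profile of $F$ and let $e\geq0$. The function $s\mapsto\max_F(L+s\Delta-h)$ is convex on $[0,\infty)$, negative at $0$ and unbounded. It takes the value $e$ at exactly one $s>0$. We denote by $p_e(\Delta)$ the corresponding maximizer, which is unique. By uniqueness and upper semicontinuity, $p_e(\Delta)$ is continuous in $e$.

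\begin{lemma}
Let $\Delta\neq\Delta'$ be profiles of $F$. There are an affine function $L$, with $L<h$ on $F$, and $\epsilon>0$ such that $p_e(\Delta)\neq p_e(\Delta')$ for all $e\in[0,\epsilon]$.
\label{lem:separate}
\end{lemma}

\begin{proof}
Both profiles have maximum $1$, so they are not proportional on $\ri F$. The locally Lipschitz function $\log\Delta-\log\Delta'$ is thus not constant there. Hence there is $p\in\ri F$ at which $\Delta$, $\Delta'$ and $h|_F$ are differentiable and $\nabla\log\Delta(p)\neq\nabla\log\Delta'(p)$.

Let $\ell$ and $b$ be the affine functions tangent to $h|_F$ and to $\Delta$ at $p$, and set $L=(\ell-b)\circ\Pi$. On $F$ we have $h-L\geq b\geq\Delta\geq0$. The first inequality is strict except at $p$, where $b(p)=\Delta(p)>0$. So $L<h$ on $F$ and $p_0(\Delta)=p$. If $p_0(\Delta')=p$, then for some $s'>0$ we have $s'\Delta'(p)=\Delta(p)$ and $s'\nabla\Delta'(p)=\nabla\Delta(p)$, contrary to the choice of $p$. The claim follows by continuity in $e$.
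\end{proof}

Let $W$ be the space of affine functions vanishing on $F$. For $\zeta\in W$, set
\[
\Phi(\zeta)=\max_C\,(L+\zeta-h),
\]
and let $X(\zeta)\in\inte C$ be the maximizer, given by $\nabla h(X(\zeta))=\nabla L+\nabla\zeta$. The map $X$ is continuous and injective. The function $\Phi$ is convex and $C^1$, and its derivative at $\zeta$ in the direction $\zeta'$ is $\zeta'(X(\zeta))$. Since $T_{X(\zeta)}=L+\zeta-\Phi(\zeta)$, we have
\begin{align}
D_h(y,X(\zeta))&=h(y)-L(y)+\Phi(\zeta)\qquad\text{for all }y\in F,\label{eq:level}\\
D_h(X(\zeta'),X(\zeta))&=\Phi(\zeta)-\Phi(\zeta')+(\zeta'-\zeta)(X(\zeta')).\label{eq:dual}
\end{align}

\begin{lemma}
Given $L$ and $\epsilon>0$, there are $\tau_0>0$ and $0<s_-<s_+$ with the following properties.
\begin{enumerate}
\item[(a)] If $\tau(\eta)\leq\tau_0$, then $\Phi(s_-\eta)<0$. For each $e\in[0,\epsilon]$, the equation $\Phi(s\eta)=e$ has a unique solution $s\in(s_-,s_+)$, at which the derivative in $s$ is positive. The point $Z(\eta,e)=s\eta$ depends continuously on $(\eta,e)$.
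\item[(b)] If $\tau(\eta_k)\to0$ and $e_k\to e$ in $[0,\epsilon]$, then the accumulation points of $X(Z(\eta_k,e_k))$ lie in $F$. If moreover $\Omega(\eta_k)\to\Delta$, then $X(Z(\eta_k,e_k))\to p_e(\Delta)$.
\end{enumerate}
\label{lem:lift}
\end{lemma}

\begin{proof}
Take $s_-=\frac12\min_F(h-L)$ and $s_+=\max_F(h-L)+2\epsilon$. For every profile, $\max_F(L+s\Delta-h)$ is negative at $s=s_-$ and at least $2\epsilon$ at $s=s_+$. By \Cref{lem:limit} and the Blaschke selection theorem, $\Phi(s_-\eta)<0$ and $\Phi(s_+\eta)>\epsilon$ whenever $\tau(\eta)$ is small enough. Convexity of $s\mapsto\Phi(s\eta)$ gives (a). For (b), apply \Cref{lem:limit} along subsequences on which the shadows and the solutions $s_k$ converge.
\end{proof}

\begin{proof}[of \Cref{pr:U2}]
The first part adapts the argument given for \eqref{eq:A} in \cite[Section 3]{pauwels}. Suppose that $h$ is affine on a nontrivial segment $S\subset C$. Let $x\in\ri S$, $c\in\inte C$ and $z_\lambda=(1-\lambda)x+\lambda c$ for $\lambda\in(0,1)$. Then
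\[
h(z_\lambda)=T_{z_\lambda}(z_\lambda)\leq(1-\lambda)T_{z_\lambda}(x)+\lambda h(c),
\]
so $D_h(x,z_\lambda)\to0$ as $\lambda\to0$. The function $D_h(\cdot,z_\lambda)$ is affine and nonnegative on $S$, hence it tends to $0$ on all of $S$. Interleaving such sequences for two points of $\ri S$ gives a weak $D$-Fej\'er sequence which does not converge. Thus $h$ is strictly convex on $C$.

Suppose now that a face $F$ has two profiles $\Delta\neq\Delta'$. Take $L$ from \Cref{lem:separate}. Choose $\eta_k$ with $\tau(\eta_k)\to0$ whose shadows tend to $\Delta$ for even $k$ and to $\Delta'$ for odd $k$. Let $x_k=X(Z(\eta_k,0))$. By \eqref{eq:level}, $D_h(y,x_k)$ does not depend on $k$ when $y\in F$. By \Cref{lem:lift}, the accumulation points are the two distinct points $p_0(\Delta)$ and $p_0(\Delta')$ of $F$. This is again a weak $D$-Fej\'er sequence which does not converge.
\end{proof}

\section{Condition \eqref{eq:P}}

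Throughout this section, $h$ is a strictly convex kernel. We will use the following observation. If a convex combination of two cap functions is positive somewhere on $C$, then its cap lies in the union of their caps. After normalization, its width is at most the larger of the two widths.

\subsection{First implication}

\begin{proposition}
If \eqref{eq:P} holds, then all regular weak $D$-Fej\'er sequences converge.
\label{pr:P1}
\end{proposition}

\begin{proof}
Suppose that such a sequence does not converge, and apply \Cref{lem:key}. By regularity, we can choose $w_k\in\{x_k,x_{k+1}\}$ so that both $D_h(w_k,x_k)$ and $D_h(w_k,x_{k+1})$ tend to $0$. By (a), both $\zeta_k(w_k)$ and $\zeta_{k+1}(w_k)$ are positive for large $k$. The functions
\[
\zeta_{k+\lambda}=(1-\lambda)\zeta_k+\lambda\zeta_{k+1},\qquad\lambda\in[0,1],
\]
are then positive at $w_k$. So $\eta_t=\zeta_t/\max_C\zeta_t$ is a continuous path of cap functions for large $t$. Its widths tend to $0$ by (b), and its shadows do not converge by (c). This contradicts \eqref{eq:P}.
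\end{proof}

\subsection{Reverse implication}

Assume from now on that \eqref{eq:P} fails for a face $F$ and a path $(\eta_t)$. There are two sequences of times tending to infinity, which we call \emph{marked}, along which the shadows tend to distinct profiles $\Delta$ and $\Delta'$. We fix $L$ and $\epsilon$ as in \Cref{lem:separate} and use the notation of \Cref{sec:reverse}. After discarding an initial part of the path, $\tau(\eta_t)\leq\tau_0$ for all $t\geq0$.

\begin{proposition}
Statements (iii) and (iv) of \Cref{th:algo} fail, with $S=F$.
\label{pr:P2}
\end{proposition}

\begin{proof}
Let $(\gamma_t)$ be a piecewise linear interpolation of $(\eta_t)$. We take a locally finite set of nodes which contains the marked times and is fine enough that $\max_C\gamma_t\geq1/2$ for all $t$. The widths of $\gamma_t/\max_C\gamma_t$ are at most $\tau_0$ and tend to $0$. Set
\[
e(t)=\epsilon\exp(-t),\qquad\zeta(t)=Z\big(\gamma_t/\max_C\gamma_t,\ e(t)\big),\qquad x(t)=X(\zeta(t)).
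\]
We have $\zeta(t)=\sigma(t)\gamma_t$, where $\Phi(\sigma(t)\gamma_t)=e(t)$. By \Cref{lem:lift} and the implicit function theorem, $\sigma$ is piecewise $C^1$. Hence $\nabla h(x(t))$ is locally Lipschitz in $t$, and $x(t)$ is continuous. Uniformly for $t<t'$ in a compact interval,
\[
D_h(x(t'),x(t))\leq\ip{\nabla h(x(t'))-\nabla h(x(t))}{x(t')-x(t)}=o(t'-t).
\]
We can therefore choose $t_0<t_1<\cdots$, tending to infinity and containing the marked times, so that the points $x_k=x(t_k)$ satisfy
\[
D_h(x_{k+1},x_k)<e(t_k)-e(t_{k+1}).
\]
By \Cref{lem:lift}, the accumulation points of $(x_k)$ lie in $F$ and include $p_0(\Delta)\neq p_0(\Delta')$. Set $g_k=\nabla h(x_k)-\nabla h(x_{k+1})$. Then \eqref{eq:three} and \eqref{eq:level} give
\begin{equation}
\ip{g_k}{x_{k+1}-y}=e(t_k)-e(t_{k+1})-D_h(x_{k+1},x_k)>0\quad\text{for all }y\in F.\label{eq:strict}
\end{equation}
The half-space $\{z:\ip{g_k}{x_{k+1}-z}\geq0\}$ thus contains $F$. By \eqref{eq:three}, $x_{k+1}$ is the Bregman projection of $x_k$ on it. So (iii) fails.

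The points $x_k$ are distinct by \eqref{eq:level}, and they accumulate only on $F\subset\mathrm{bd}\,C$. By \eqref{eq:strict}, there are disjoint closed balls $U_k\subset\inte C$ centered at $x_{k+1}$, with radii tending to $0$, such that $\ip{g_k}{x-y}>0$ for $x\in U_k$ and $y\in F$. Let $\chi_k\colon C\to[0,1]$ be continuous, supported in $U_k$ and equal to $1$ at $x_{k+1}$. With $\alpha_k=1+k\|g_k\|$, define
\[
v(x)=\sum_k\chi_k(x)\frac{g_k}{\alpha_k}+\Big(1-\sum_k\chi_k(x)\Big)\big(x-\mathrm{proj}_F(x)\big),
\]
where $\mathrm{proj}_F$ is the Euclidean projection. The sums are locally finite outside $F$, and $v(x)\to0$ as $x$ approaches $F$. So $v$ is continuous. It is coherent for $F$ and \eqref{eq:proxop} holds, so (iv) fails.
\end{proof}

\subsection{Proximal minimization}

A face reduced to a point has at most one profile, the constant $1$. A facet has a single cap function and $C$ itself has none, so neither has a profile. Consequently, for $n\leq3$, condition \eqref{eq:P} can only fail on a face of codimension two. The next result therefore completes the proof of \Cref{th:algo}.

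\begin{proposition}
If \eqref{eq:P} fails on a face $F$ of dimension $n-2$, then there are a convex $1$-Lipschitz function $f$, a point $x_0\in\inte C$ and steps $\alpha_k\geq1$ for which the iterates \eqref{eq:prox} do not converge.
\label{pr:prox}
\end{proposition}

The idea is to push the iterates with a half-space which rotates slowly about $F$. Write $\bar z=z-\Pi z$. This vector lies in a fixed plane, with which we identify $W$, so that $\zeta(z)=\ip{\zeta}{\bar z}$. The planar convex body $\bar C=\{\bar z:z\in C\}$ has $0$ on its boundary. As $z$ ranges over $\inte C$, the polar angle $\theta(z)$ of $\bar z$ ranges over an open interval $\Theta$ of length at most $\pi$. For $J\subset\Theta$, set
\[
\mathcal B=\{\zeta\in W:0\leq\Phi(\zeta)\leq\epsilon\},\qquad\mathcal B_J=\{\zeta\in\mathcal B:\theta(X(\zeta))\in J\}.
\]

\begin{lemma}
A point $\zeta\in\mathcal B$ is determined by $\Phi(\zeta)$ and $\theta(X(\zeta))$. If $J$ is compact, then so is $\mathcal B_J$.
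\label{lem:band}
\end{lemma}

\begin{proof}
If $\zeta\neq\zeta'$ and $\Phi(\zeta)=\Phi(\zeta')$, then \eqref{eq:dual} shows that $\zeta'-\zeta$ is positive at $X(\zeta')$ and negative at $X(\zeta)$. The two angles are thus different.

Fix $\zeta^\circ$ with $\Phi(\zeta^\circ)<0$ and let $\zeta\in\mathcal B_J$. By \eqref{eq:dual}, $\zeta-\zeta^\circ$ is nonnegative on the ray of angle $\theta(X(\zeta))$. It is uniformly bounded above on $\bar C$, since $\zeta\leq\epsilon+h-L$ on $C$. Each ray with angle in $J$ contains the center of a disc of fixed radius included in $\bar C$. Hence $\mathcal B_J$ is bounded. It is closed by continuity.
\end{proof}

\begin{proof}[of \Cref{pr:prox}]
We have $\|\eta_t\|\geq1/\tau(\eta_t)$, so $Z(\eta_t,e)$ tends to infinity uniformly in $e\in[0,\epsilon]$. By \Cref{lem:band} and connectedness, the angle
\[
\vartheta_t(e)=\theta(X(Z(\eta_t,e)))
\]
tends, uniformly in $e$, to one endpoint of $\Theta$. We orient the plane so that this is the upper endpoint $\theta^+$. Set $\zeta_0=Z(\eta_0,\epsilon)$, $x_0=X(\zeta_0)$ and $\theta_{-1}=\theta_0=\theta(x_0)$.

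\paragraph{Construction of the sequence.} Let $\rho_\delta$ be the rotation of angle $\delta$ about $\aff F$. For $\theta\in[\theta_0,\theta^+)$, the set $X(\mathcal B_{[\theta_0,\theta]})$ is compact in $\inte C$. As $h$ is $C^1$, there is $\delta(\theta)>0$, nonincreasing in $\theta$, such that for all $x$ in this set and $0\leq\delta\leq\delta(\theta)$,
\begin{equation}
\rho_\delta x\in\inte C,\qquad D_h(\rho_\delta x,x)\leq\frac{\epsilon\delta}{4\pi}.\label{eq:rot}
\end{equation}
Define $\theta_{k+1}=\theta_k+\frac12\min\{\delta(\frac{\theta_k+\theta^+}{2}),\theta^+-\theta_k\}$. Then $\theta_k$ increases to $\theta^+$, and $\theta_{k+1}-\theta_{k-1}\leq\delta(\theta_k)$. Let $\nu_k$ be the unit vector of angle $\theta_{k+1}+\pi/2$. For $z\in\inte C$, the number $\nu_k(z)$ has the sign of $\theta(z)-\theta_{k+1}$.

Suppose that $x_k=X(\zeta_k)$ has been constructed, with $\zeta_k\in\mathcal B$ and $\theta(x_k)\in[\theta_{k-1},\theta_k]$. The function $\mu\mapsto\nu_k(X(\zeta_k+\mu\nu_k))$ is continuous, strictly increasing, negative at $0$ and tends to $\max_C\nu_k>0$. Take $\mu_k>0$ slightly below its zero and set
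\[
\zeta_{k+1}=\zeta_k+\mu_k\nu_k,\qquad x_{k+1}=X(\zeta_{k+1}),\qquad\beta_k=-\nu_k(x_{k+1})>0.
\]
We take $\mu_k$ close enough to the zero that $\theta(x_{k+1})\in(\theta_k,\theta_{k+1})$ and $\mu_k\beta_k\leq\epsilon2^{-k-2}$. By \eqref{eq:three}, $x_{k+1}$ is the Bregman projection of $x_k$ on $\{\nu_k\geq-\beta_k\}$. This half-space contains $\rho_\delta x_k$ for $\delta=\theta_{k+1}-\theta(x_k)$. Hence \eqref{eq:dual} and \eqref{eq:rot} give
\[
0<\Phi(\zeta_k)-\Phi(\zeta_{k+1})=D_h(x_{k+1},x_k)+\mu_k\beta_k\leq\frac{\epsilon}{4\pi}(\theta_{k+1}-\theta_{k-1})+\epsilon2^{-k-2}.
\]
The right-hand sides sum to at most $\epsilon=\Phi(\zeta_0)$. So $\zeta_{k+1}\in\mathcal B$ and the construction continues. The values $\Phi(\zeta_k)$ decrease to some $e\in[0,\epsilon]$.

\paragraph{The sequence does not converge.} The function $\Phi$ decreases along each segment $[\zeta_k,\zeta_{k+1}]$, so the polygonal path through the $\zeta_k$ stays in $\mathcal B$. Fix a large $t$. Along this path, the continuous function $\theta(X(\zeta))-\vartheta_t(\Phi(\zeta))$ is negative at $\zeta_0$ and positive at $\zeta_k$ for large $k$. It vanishes at a point $\zeta^t$ of some segment $[\zeta_k,\zeta_{k+1}]$, with $k=k(t)$. By \Cref{lem:band}, $\zeta^t=Z(\eta_t,\Phi(\zeta^t))$.

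As $t\to\infty$, the points $\zeta^t$ tend to infinity, so $k(t)\to\infty$ and $\Phi(\zeta^t)\to e$. By \Cref{lem:lift}, $X(\zeta^t)$ tends to $p_e(\Delta)$ and to $p_e(\Delta')$ along the two sequences of marked times. Moreover, \eqref{eq:dual} and $\nu_k(x_{k+1})<0$ give
\[
D_h(x_{k+1},X(\zeta^t))\leq\Phi(\zeta_k)-\Phi(\zeta_{k+1})\to0.
\]
By \eqref{eq:mid}, both $p_e(\Delta)$ and $p_e(\Delta')$ are accumulation points of $(x_k)$. They are distinct by \Cref{lem:separate}.

\paragraph{Construction of the objective.} Choose $\lambda_k\in(0,\min\{1,\mu_k\}]$ inductively so that $\lambda_k\max_C|\nu_k|\leq\lambda_j\beta_j$ for all $j<k$. Set
\[
f(z)=\sup_{k\in\NN}\ -\lambda_k\nu_k(z).
\]
This function is convex and $1$-Lipschitz. At $x_{k+1}$, the term of index $k$ equals $\lambda_k\beta_k>0$. The terms of index $j<k$ are negative there, because $\theta(x_{k+1})>\theta_k\geq\theta_{j+1}$. The terms of index $j>k$ are at most $\lambda_k\beta_k$. Hence $-\lambda_k\nu_k\in\partial f(x_{k+1})$. Since $\nabla h(x_{k+1})-\nabla h(x_k)=\mu_k\nu_k$, the point $x_{k+1}$ solves \eqref{eq:prox} with $\alpha_k=\mu_k/\lambda_k\geq1$.
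\end{proof}

\section{Extensions}
\label{sec:extensions}

We now show how the two conditions can be checked, and then delimit what has been proved.

\subsection{Semialgebraic domains}

We use three standard facts \cite{bcr}. The number of connected components is bounded in a semialgebraic family of sets. Connected semialgebraic sets are path connected. A bounded semialgebraic function of one variable has a limit at infinity.

\medskip
\begin{proof}[of \Cref{th:semialg}]
The shadow depends continuously on the cap function. Indeed, let $|\eta-\eta'|\leq\delta\leq1$ on $C$, and let $w\in C$ satisfy $\eta(w)=1$. Then $(1-\delta)z+\delta w\in K(\eta')$ for all $z\in K(\eta)$, and symmetrically. If \eqref{eq:P} fails, the limit points of $\Omega(\eta_t)$ thus form a connected set with more than one element. The face then has infinitely many profiles.

Conversely, suppose that $F$ has infinitely many profiles. The face $F=C\cap\aff F$ is semialgebraic, and so is $\tau$. The sets $N_j=\{\eta:\tau(\eta)<1/j\}$ of cap functions therefore have at most $m$ path components, with $m$ independent of $j$. Take $m+1$ distinct profiles and a defining sequence for each. After a diagonal extraction, for every $j$, a tail of the $i$-th sequence lies in one component $N^i_j$ of $N_j$, and $N^i_{j+1}\subset N^i_j$. Two indices $i\neq i'$ satisfy $N^i_j=N^{i'}_j$ for infinitely many $j$, hence for all $j$. Choose $\eta_j\in N^i_j$ alternately from these two sequences, with ranks tending to infinity. Joining $\eta_j$ to $\eta_{j+1}$ within $N^i_j$ gives a path which violates \eqref{eq:P}.

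Finally, let $n\leq3$. Only faces of codimension two need to be considered. Their cap functions form a semialgebraic set of dimension at most one in the plane $W$. Outside a large disc, this set is a finite disjoint union of half-branches going to infinity. A path with $\tau(\eta_t)\to0$ tends to infinity along one of them. On this half-branch, the support function of $\Omega(\eta)$ in any fixed direction is bounded and semialgebraic, so it has a limit. Hence the shadows converge.
\end{proof}

\subsection{Some usual domains}
\label{sec:examples}

\paragraph{Planar bodies and strictly convex bodies:} all proper faces are points or facets, so \eqref{eq:U} holds.

\paragraph{Products:} let $C=\prod_iC_i$, where each factor is a polytope or is strictly convex. A face is a product $\prod_iF_i$, and a cap function is a sum $\sum_i\eta_i(z_i)$ with $\eta_i=0$ on $F_i$. If the width is small, then $\max\eta_i=0$ for every polytope factor. The same holds when $F_i=C_i$. For the remaining factors, $F_i$ is a point. The shadow therefore contains $F\times\{1\}$, and the only possible profile is the constant $1$. So \eqref{eq:U} holds, and convergence follows for all strictly convex kernels, separable or not.

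\paragraph{Truncated cones:} let $C=\conv(\{0\}\cup(B\times\{1\}))$ with $B$ strictly convex. Only the edges $[0,b]$ need attention. Their cap functions are linear, so each cap is the convex hull of $0$ and of its part in the base. The only possible profile is $\Delta(tb)=t$, and \eqref{eq:U} holds.

\paragraph{The group norm ball:} let $C=\{(u,w)\in\RR^2\times\RR^2:\|u\|+\|w\|\leq1\}$ and $F=\{((t,0),(1-t,0)):0\leq t\leq1\}$. For $b\in\RR^2\setminus\{0\}$ and $\lambda\to\infty$, consider
\[
\lambda^2(u_1+w_1-1)+\lambda(b_1u_2+b_2w_2).
\]
On its cap, $1-u_1-w_1=O(1/\lambda)$, so the width tends to $0$. The body $C$ is the convex hull of two discs. The maximum on the $i$-th disc is $(\lambda^4+\lambda^2b_i^2)^{1/2}-\lambda^2\to b_i^2/2$, and it is attained near the corresponding endpoint of $F$. The profile is thus proportional to $tb_1^2+(1-t)b_2^2$. There are infinitely many such profiles, so \eqref{eq:P} fails. The bound $n\leq3$ in \Cref{th:semialg} is therefore sharp.

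\paragraph{Density matrices:} let $C$ be the set of real positive semidefinite matrices $\left(\begin{smallmatrix}Y&u\\u^\top&w\end{smallmatrix}\right)$ of order $m\geq3$ and trace one, with $w\in\RR$, viewed in its affine hull. Let $F=C\cap\{w=0\}$. For a unit vector $b\in\RR^{m-1}$, consider $2\lambda\ip{b}{u}-\lambda^2w$. Its cap lies in $\{w\leq4/\lambda^2\}$. By positive semidefiniteness, it is at most $\ip{b}{Yb}$. This bound is attained as $\lambda\to\infty$ by taking $u=Yb/\lambda$ and $w=\ip{b}{Yb}/\lambda^2$, and then dividing by the trace. Each function $Y\mapsto\ip{b}{Yb}$ is thus a profile, and \eqref{eq:P} fails.

\subsection{Remaining questions}

For $n\geq4$, condition \eqref{eq:P} is sufficient for proximal minimization, but we have proved necessity only on faces of codimension two. A convex objective requires each separating half-space to contain all later iterates. The construction of \Cref{pr:P2} does not ensure this in higher codimension, where the exact condition for a fixed convex objective may be weaker than \eqref{eq:P}. In particular, for the last two examples, we prove divergence only in the sense of (iii) and (iv).

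Compactness of $C$ and continuity of $h$ on $C$ are used throughout. Our results do not cover barriers, or kernels which are only lower semicontinuous.

\end{document}
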